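\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Hbl}{\mathcal{H}^{\mathrm{bl}}_\Omega}
\newcommand{\scrY}{\mathcal{Y}}
\newcommand{\scrZ}{\mathcal{Z}}
\newcommand{\boldL}{\boldsymbol{L}}
\newcommand{\fhat}{\hat f}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

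\title{Weyl's law and regression on manifolds\\ without curvature bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many samples are needed to learn a bandlimited function on a closed Riemannian manifold about whose curvature nothing is known. Our main result is that Weyl's law holds uniformly, from above and below and with its exact constant, over all manifolds of a given dimension whose injectivity radius is bounded below and whose volume is bounded above. This determines the minimax risk of bandlimited regression on every such manifold to within a factor $1\pm\epsilon$, above a frequency threshold common to all of them. Under an additional bound on the volume of balls, which any upper curvature bound supplies, we also prove that graph Laplacians recover the spectrum uniformly. An estimator that sees only distances, labels and enough unlabeled points then comes arbitrarily close to the minimax risk for the known manifold.
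\end{abstract}

\section{Introduction}
Manifold models are popular in machine learning because they promise that the cost of learning is set by the intrinsic dimension of the data. The theorems that support this promise also involve curvature, either directly or through the regularity of an embedding. Curvature is a second derivative of the metric, and it can be enormous at scales that no sample resolves. We would like to know whether it really affects the cost of learning.

A flat torus shows what we might hope for. If all $m$ of its sides have length at least $2$, counting lattice points shows that the functions with frequencies at most $\Omega$ form a space of dimension $(1+O(1/\Omega))\,p(\Omega)$, where
\begin{equation}\label{eq:p}
 p(\Omega)\coloneqq c_m\vol(M)\,\Omega^m,\qquad c_m\coloneqq(2\pi)^{-m}\omega_m,
\end{equation}
and $\omega_m$ is the volume of the unit ball in $\R^m$. Least squares with $n$ samples and noise variance $\sigma^2$ then has risk close to $\sigma^2p(\Omega)/n$. If one side is much shorter than $1/\Omega$, formula \eqref{eq:p} is badly wrong. Some hypothesis must therefore exclude short loops, and the usual one is a lower bound on the injectivity radius.

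On a general manifold, Weyl's law gives \eqref{eq:p} as $\Omega\to\infty$, but it does not say how large $\Omega$ must be. McRae, Romberg and Davenport \cite{MRD} showed that a nonasymptotic version yields sample complexity bounds for regression. They stated a one-sided version, with a loss of order $\sqrt m$, under an upper bound on sectional curvature. They also asked whether an algorithm that does not know the manifold can do as well as one that does.

Our first result (Theorem~\ref{thm:weyl}) is that the nonasymptotic Weyl law needs no curvature bound and no loss in the constant. For each $m$, $V$ and $\epsilon$ there is a threshold $\Omega_0$ such that, on \emph{every} closed $m$-manifold with $\inj(M)\ge1$ and $\vol(M)\le V$, the space $\Hbl$ of $\Omega$-bandlimited functions satisfies
\[
 (1-\epsilon)\,p(\Omega)\le\dim\Hbl\le(1+\epsilon)\,p(\Omega)\qquad\text{for all }\Omega\ge\Omega_0 .
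\]

Our second result (Theorem~\ref{thm:graph}) is that, if balls of radius $r$ also have volume at most $Vr^m$, the ordinary graph Laplacian recovers eigenvalues and eigenfunctions uniformly over the class. This covers upper curvature bounds, with no lower bound of any kind. Together, the two results give regression with risk $(1+\epsilon)\sigma^2p(\Omega)/n$, and an arbitrarily small bias, from distances alone (Theorem~\ref{thm:reg}). This answers a semi-supervised form of the question of \cite{MRD} under that paper's curvature hypothesis. Our thresholds come from compactness arguments and are not explicit.

Section~\ref{sec:framework} fixes notation, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:main} states the results. The appendices contain the proofs.

\section{Framework and notation}\label{sec:framework}
\subsection{Spectral decomposition and bandlimited regression}
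Manifolds are smooth, closed and connected, of dimension $m\ge2$. The nonnegative Laplacian $\Delta$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and orthonormal eigenfunctions $u_\ell$. We write
\[
 N_x(\lambda)=\sum_{\lambda_\ell\le\lambda}u_\ell^2(x),\qquad N(\lambda)=\int_MN_x(\lambda)\,dx,\qquad \Hbl=\operatorname{span}\{u_\ell:\lambda_\ell\le\Omega^2\}.
\]
We observe $Y_i=f^*(X_i)+\xi_i$ for $i\le n$, where $f^*\in\Hbl$ and the $X_i$ are independent and uniform on $M$. The $\xi_i$ are i.i.d., centered, of variance $\sigma^2$, and independent of the sample locations. The risk of an estimator, given the locations, is
\[
 \mathcal R(\fhat)=\E_\xi\norm{\fhat-f^*}_{L_2}^2/\vol(M).
\]

\subsection{Consequences of an injectivity radius bound}
Suppose $\inj(M)\ge1$. Croke \cite{Croke} proved, with constants depending only on $m$, that
\begin{equation}\label{eq:croke}
 \vol B(x,r)\ge c_0r^m\quad(r\le\tfrac12),\qquad
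 \norm{u}_{L_{m/(m-1)}}\le C\norm{\nabla u}_{L_1}\quad(\operatorname{supp}u\subset B(x,\tfrac14)).
\end{equation}
Applied to $u^2$, the second inequality bounds $u$ in $L_{2m/(m-1)}$ by its $H^1$ norm. By Moser iteration \cite[Chapter 5]{SC}, it also bounds the heat kernel on the diagonal by $Ct^{-m/2}$ for $t\le1$. Hence
\begin{equation}\label{eq:crude}
 N_x(\lambda)\le C\lambda^{m/2}\qquad(x\in M,\ \lambda\ge1).
\end{equation}

\subsection{Geodesic flow and almost straight maps}
Let $\gamma_v$ be the geodesic with initial unit vector $v$. Let $\Pi$ be the Liouville measure on unit vectors, normalized to project to the volume measure. It is invariant under the geodesic flow and under $v\mapsto-v$. For a Lipschitz map $F$, put
\[
 D_rF(v)=\frac{F(\gamma_v(r))-F(\gamma_v(0))}{r},\qquad DF(v)=\lim_{r\to0}D_rF(v).
\]
For $F\colon M\to\R^m$, let $e_{F,r}(x)$ be the average of
\[
 \abs{DF-D_rF}+\abs[\big]{\abs{DF}-1}
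\]
over unit vectors at $x$. It is small when $F$ sends most geodesics from $x$ to nearly straight lines of unit speed. The distortion $\dis(F;A)$ is the supremum of $\abs[\big]{\abs{F(y)-F(z)}-d(y,z)}$ over $y,z\in A$.

\begin{definition}
Consider a sequence $(M_j,x_j,F_j,r_j)$ in which $\inj(M_j)\ge r_j\to\infty$ and $F_j\colon M_j\to\R^m$ is $L$-Lipschitz with $F_j(x_j)=0$. Write $B_j(R)=B(x_j,R)$ and $e_j=e_{F_j,r_j}$. The sequence is \emph{straight}, with constants $L$ and $K$, if for every $R\ge1$
\[
 \limsup_j\vol B_j(R)\le KR^m,\qquad\int_{B_j(R)}e_j\to0 .
\]
It is \emph{Euclidean} if, in addition, $\dis(F_j;B_j(R))\to0$ for every $R$.
\end{definition}
To \emph{rescale by $\rho$ at $y$} is to take $y$ as base point and divide distances, $F-F(y)$ and $r$ by $\rho$. This leaves $e_{F,r}$ unchanged.

\section{Related work}\label{sec:related}
\subsection{Nonasymptotic Weyl laws}
Theorem 2 of \cite{MRD} asserts that $N_x(\lambda)\le2(1+\epsilon)\sqrt m\,c_m\lambda^{m/2}$ above a threshold that depends only on $m$, $\epsilon$ and an upper curvature bound. That statement needs an additional hypothesis such as an injectivity radius bound: on a flat torus, $N_x(\lambda)\ge1/\vol(M)$ can be arbitrarily large.

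Without curvature bounds, \eqref{eq:crude} gives the right order from above, but not the right constant. Less was known from below. Kokarev \cite{Kokarev} notes that Croke's method gives $\lambda_k\lesssim k^{2m}$ in terms of volume and convexity radius. He obtains the correct power $k^{2/m}$ under an upper curvature bound and records the curvature-free case as open. We obtain both the power and the constant in that case.

Under a lower Ricci bound there is a complete theory of spectral convergence and Weyl asymptotics \cite{CC,AHT}. Adding an injectivity radius bound gives uniform $C^\alpha$ charts \cite{AC}. Under an upper curvature bound, Lytchak and Nagano \cite{LN} prove regularity of the metric almost everywhere and convergence of volumes. These results rest on comparison theorems, which are unavailable in our setting.

\subsection{Manifold-agnostic methods}
Burago, Ivanov and Kurylev \cite{BIK} and Garc\'ia Trillos et al.\ \cite{GGHS} prove spectral convergence of graph Laplacians under two-sided curvature bounds. Inagaki \cite{Inagaki} treats lower Ricci bounds. For smooth models, minimax rates for eigenpairs appear in \cite{GLV,CD}, and regression with graph eigenvectors is analyzed in \cite{GBT,XJS}. These works give explicit rates, which we do not. We know of no earlier uniform convergence theorem for graph Laplacians that requires neither a lower curvature bound nor control of an embedding.

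\subsection{Tools from geometry and analysis}
Our geometric argument localizes the idea behind Burago and Ivanov's proof that tori without conjugate points are flat \cite{BI}. The derivative of a $1$-Lipschitz function along a random geodesic has mean square at most $1/m$, and in dimension $m$ this inequality leaves no slack. In place of the periodicity of the torus, we use a theorem of De Philippis and Rindler \cite{DPR}. Lemma~\ref{lem:compact} is a form of Allard's strong constancy lemma \cite{Allard}, with the proof used in \cite{DPR}. The proof of Theorem~\ref{thm:graph} uses Semmes' Poincar\'e inequality \cite{Semmes}, the Jacobi field identity of Berger and Kazdan \cite{BK}, Lipschitz truncation \cite{AF}, and the smoothing kernel of \cite{BIK}.

\section{Main theoretical results}\label{sec:main}
\subsection{A uniform Weyl law}
We choose the unit of length so that the following holds.
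\begin{assumption}\label{as:inj}
$\inj(M)\ge1$ and $\vol(M)\le V$.
\end{assumption}
The geometric input is that such manifolds look Euclidean at most points, at any small scale.
\begin{lemma}\label{lem:key}
Let $M_i$ satisfy Assumption~\ref{as:inj}, let $A_i\subset M_i$ be Borel sets with $\inf_i\vol(A_i)>0$, and let $\rho_i\to0$. Along a subsequence, there are $y_i\in A_i$, $F_i$ and $r_i$ such that $(\rho_i^{-1}M_i,y_i,F_i,r_i)$ is Euclidean.
\end{lemma}
Exceptional points do occur. A flat surface with cone points of angle $4\pi$ can be smoothed, with nonpositive curvature, in arbitrarily small neighborhoods of those points. The smoothed surfaces satisfy Assumption~\ref{as:inj} after a fixed scaling, while their curvature is unbounded below. Our Weyl law accordingly averages over $x$.

\begin{theorem}\label{thm:weyl}
For every $m$, $V$ and $\epsilon>0$ there is a $\Lambda$ such that, for every $M$ satisfying Assumption~\ref{as:inj} and every $\lambda\ge\Lambda$,
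\[
 \int_M\abs[\big]{N_x(\lambda)-c_m\lambda^{m/2}}\,dx\le\epsilon\,c_m\vol(M)\,\lambda^{m/2}.
\]
In particular, $\abs{\dim\Hbl-p(\Omega)}\le\epsilon\,p(\Omega)$ whenever $\Omega^2\ge\Lambda$.
\end{theorem}
Neither half of Assumption~\ref{as:inj} can be dropped. Thin tori show this for the injectivity radius. For the volume, take a closed manifold of constant curvature $-\kappa$ and a tower of finite normal covers whose injectivity radii tend to infinity. Along the tower, $N(\lambda)/\vol\to0$ for every $\lambda<(m-1)^2\kappa/4$ \cite{DW}, and $\kappa$ is arbitrary.

Below the threshold, a much simpler argument gives a bound with explicit dependence on the volume. It is inequality (1.4) of \cite{Kokarev} with the curvature hypothesis removed.
\begin{proposition}\label{prop:berger}
On every $M$ and for all $k\ge1$, $\lambda_k\le C\vol(M)\inj(M)^{-m-2}k^{2/m}$, where $C$ depends only on $m$.
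\end{proposition}

\subsection{Recovering the spectrum from distances}
To recover individual eigenfunctions, we use one more hypothesis.
\begin{assumption}\label{as:ball}
$\vol B(x,r)\le Vr^m$ for all $x\in M$ and $r\le1$.
\end{assumption}
After enlarging $V$, this follows from Assumption~\ref{as:inj} and an upper sectional curvature bound \cite[Corollary 2.2]{Kokarev}. It also follows from a lower Ricci bound, by Bishop's inequality.

Draw unlabeled points $Z_1,\dots,Z_{n_u}$ independently and uniformly. Let $A_{ab}=1$ if $d(Z_a,Z_b)<r$, and $A_{ab}=0$ otherwise. With $\bar A=n_u^{-1}\sum_{a,b}A_{ab}$ the mean degree, the graph Laplacian is
\[
 (\boldL v)_a=\frac{2(m+2)}{r^2\bar A}\sum_bA_{ab}(v_a-v_b).
\]
Let $\hat\lambda_0\le\hat\lambda_1\le\cdots$ be its eigenvalues, with orthogonal eigenvectors of mean square one. Let $\hat\varphi_\ell(x)$ be the average of the $\ell$th eigenvector over the points $Z_a$ within distance $r$ of $x$. These objects use only $m$ and geodesic distances.

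\begin{theorem}\label{thm:graph}
Fix $m$, $V$, $k$ and $\eta>0$. There is an $r_0>0$, and for each $r\le r_0$ an integer $n_0$, with the following property. If $M$ satisfies Assumptions~\ref{as:inj} and~\ref{as:ball} and $n_u\ge n_0$, then with probability at least $1-\eta$:
\begin{enumerate}
\item $\abs{\hat\lambda_\ell-\lambda_\ell}\le\eta$ for all $\ell\le k$.
\item Whenever $1\le q\le k$ and $\hat\lambda_q-\hat\lambda_{q-1}\ge\eta$, the functions $\hat\varphi_0,\dots,\hat\varphi_{q-1}$ are within $\eta$ of an orthonormal basis of $\operatorname{span}\{u_0,\dots,u_{q-1}\}$. Here $L_2$ is taken with respect to the uniform probability measure.
\end{enumerate}
\end{theorem}

\subsection{Function estimation}
We consider two estimators. The \emph{oracle estimator} is least squares over $\Hbl$, as in \cite{MRD}. The \emph{agnostic estimator} finds a longest open subinterval of $[\Omega^2+1,\Omega^2+2]$ that contains no $\hat\lambda_\ell$. It then performs least squares over the span of the $\hat\varphi_\ell$ whose eigenvalues lie below that subinterval. The labeled and unlabeled samples are independent.

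\begin{theorem}\label{thm:reg}
Let $\epsilon,\delta\in(0,1/2)$, and let $M$ satisfy Assumption~\ref{as:inj}. Suppose $\Omega\ge\Omega_0(m,V,\epsilon)$ and $n\ge C\epsilon^{-2}p\log(p/\delta)$, where $p=p(\Omega)$ and $C$ depends only on $m$. Each of the following holds with probability at least $1-\delta$ over the sample locations, for all $f^*\in\Hbl$.
\begin{enumerate}
\item The oracle estimator satisfies
\[
 (1-\epsilon)\frac{p}{n}\sigma^2\le\mathcal R(\fhat)\le(1+\epsilon)\frac pn\sigma^2 .
\]
For Gaussian noise, no estimator has smaller worst-case risk.
\item Suppose Assumption~\ref{as:ball} also holds, and let $\beta>0$. For suitable $r$ and $n_u$, depending only on $(m,V,\Omega,\epsilon,\delta,\beta)$, the agnostic estimator satisfies
\[
 \mathcal R(\fhat)\le(1+\epsilon)\frac pn\sigma^2+\beta\,\frac{\norm{f^*}_{L_2}^2}{\vol(M)} .
\]
\end{enumerate}
\end{theorem}
To leading order, then, the risk depends on the manifold only through its dimension and volume. Two questions remain open here: whether the thresholds $\Lambda$, $r_0$ and $n_0$ can be made explicit, and whether Theorem~\ref{thm:graph} holds without Assumption~\ref{as:ball}.

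\section*{Broader Impact}
This work is theoretical. It removes a hypothesis that is hard to check from data, but it still assumes uniform sampling and, for the agnostic estimator, access to geodesic distances. Its thresholds should not be read as practical sample sizes.

\begin{thebibliography}{99}\small
\bibitem{MRD} A.~D. McRae, J. Romberg and M.~A. Davenport, ``Sample complexity and effective dimension for regression on manifolds,'' \emph{NeurIPS}, 2020. arXiv:2006.07642.
\bibitem{Croke} C.~B. Croke, ``Some isoperimetric inequalities and eigenvalue estimates,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 13, 1980.
\bibitem{SC} L. Saloff-Coste, \emph{Aspects of Sobolev-Type Inequalities}. Cambridge, 2002.
\bibitem{Kokarev} G. Kokarev, ``The Berger inequality for Riemannian manifolds with an upper sectional curvature bound,'' arXiv:1910.06647.
\bibitem{CC} J. Cheeger and T.~H. Colding, ``On the structure of spaces with Ricci curvature bounded below. III,'' \emph{J. Differential Geom.} 54, 2000.
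\bibitem{AHT} L. Ambrosio, S. Honda and D. Tewodrose, ``Short-time behavior of the heat kernel and Weyl's law on $\mathrm{RCD}^*(K,N)$ spaces,'' \emph{Ann. Global Anal. Geom.} 53, 2018.
\bibitem{AC} M.~T. Anderson and J. Cheeger, ``$C^\alpha$-compactness for manifolds with Ricci curvature and injectivity radius bounded below,'' \emph{J. Differential Geom.} 35, 1992.
\bibitem{LN} A. Lytchak and K. Nagano, ``Geodesically complete spaces with an upper curvature bound,'' \emph{Geom. Funct. Anal.} 29, 2019.
\bibitem{BIK} D. Burago, S. Ivanov and Y. Kurylev, ``A graph discretization of the Laplace--Beltrami operator,'' \emph{J. Spectr. Theory} 4, 2014.
\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein and D. Slep\v{c}ev, ``Error estimates for spectral convergence of the graph Laplacian on random geometric graphs towards the Laplace--Beltrami operator,'' arXiv:1801.10108.
\bibitem{Inagaki} M. Inagaki, ``Spectral convergence of graph Laplacians with Ricci curvature bounds and in non-collapsed Ricci limit spaces,'' preprint, 2025.
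\bibitem{GLV} N. Garc\'ia Trillos, C. Li and R. Venkatraman, ``Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds,'' arXiv:2506.00171.
\bibitem{CD} Y. Chaubet and V. Divol, ``Minimax spectral estimation of weighted Laplace operators,'' arXiv:2511.22694.
\bibitem{GBT} A. Green, S. Balakrishnan and R.~J. Tibshirani, ``Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs,'' arXiv:2111.07394.
\bibitem{XJS} W. Xia, J. Jiang and L. Shi, ``Diffusion-based semi-supervised spectral algorithm for regression on manifolds,'' arXiv:2410.14539.
\bibitem{BI} D. Burago and S. Ivanov, ``Riemannian tori without conjugate points are flat,'' \emph{Geom. Funct. Anal.} 4, 1994.
\bibitem{DPR} G. De Philippis and F. Rindler, ``On the structure of $\mathcal A$-free measures and applications,'' \emph{Ann. of Math.} 184, 2016. arXiv:1601.06543.
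\bibitem{Allard} W.~K. Allard, ``An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled,'' \emph{Proc. Sympos. Pure Math.} 44, 1986.
\bibitem{Semmes} S. Semmes, ``Finding curves on general spaces through quantitative topology, with applications to Sobolev and Poincar\'e inequalities,'' \emph{Selecta Math.} 2, 1996.
\bibitem{BK} M. Berger and J.~L. Kazdan, ``A Sturm--Liouville inequality with applications to an isoperimetric inequality for volume in terms of injectivity radius, and to wiedersehen manifolds,'' in \emph{General Inequalities 2}, 1980.
\bibitem{AF} E. Acerbi and N. Fusco, ``Semicontinuity problems in the calculus of variations,'' \emph{Arch. Ration. Mech. Anal.} 86, 1984.
\bibitem{DW} D.~L. DeGeorge and N.~R. Wallach, ``Limit formulas for multiplicities in $L^2(\Gamma\backslash G)$,'' \emph{Ann. of Math.} 107, 1978.
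\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem{HKST} J. Heinonen, P. Koskela, N. Shanmugalingam and J.~T. Tyson, \emph{Sobolev Spaces on Metric Measure Spaces}. Cambridge, 2015.
\bibitem{Gromov} M. Gromov, ``Filling Riemannian manifolds,'' \emph{J. Differential Geom.} 18, 1983.
\bibitem{LLNR} Y. Liokumovich, B. Lishak, A. Nabutovsky and R. Rotman, ``Filling metric spaces,'' \emph{Duke Math. J.} 171, 2022.
\bibitem{Tropp} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.} 8, 2015.
\end{thebibliography}

\appendix
\section{Proof of the rescaling result (Lemma~\ref{lem:key})}
We write $B_R$ for the ball of radius $R$ about $0\in\R^m$. By \eqref{eq:croke} and the volume bound, a straight sequence has a subsequence that converges in the pointed measured Gromov--Hausdorff sense, together with the maps $F_j$. We call the result $(\scrY,o,\mu,F)$ a \emph{limit}. The proof rests on four lemmas.

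\begin{lemma}\label{lem:compact}
In a straight sequence, let $\phi_j$ be Lipschitz functions supported in $B_j(R)$, with $\sup\abs{\phi_j}+\int\abs{\nabla\phi_j}$ bounded. Then a subsequence of $(F_j)_*(\phi_j\vol)$ converges in total variation to an $L_1$ function.
\end{lemma}

\begin{lemma}\label{lem:limit}
There is a $\delta_0=\delta_0(m,L,K)>0$ such that every limit of a straight sequence has the following properties.
\begin{enumerate}
\item $F$ is $1$-Lipschitz, and $F_*\mu=\theta\,\Leb$ for a constant $\theta\in(0,\infty)$.
\item $F$ preserves distances on some ball.
\item If $\dis(F;B(o,\rho))\le\delta_0\rho$ for all large $\rho$, then $F$ is an isometry onto $\R^m$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:euclid}
In a Euclidean sequence, the following hold for every $R$.
\begin{enumerate}
\item If $A_j\subset B_j(R)$ have volume bounded below and $\rho_j\to0$, then rescaling by $\rho_j$ at suitable points $y_j\in A_j$ gives a Euclidean sequence.
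\item $F_j$ is injective on a Borel set $G_j\subset B_j(R)$ with $\vol(B_j(R)\setminus G_j)\to0$.
\item $(F_j)_*(\vol|_{B_j(R)})\to\Leb|_{B_R}$ in total variation.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:exist}
In the setting of Lemma~\ref{lem:key}, there are a subsequence, scales $s_j$ with $\rho_j/s_j\to0$, a straight sequence on the manifolds $s_j^{-1}M_j$, and a constant $b>0$, such that
\[
 \int\phi_j\,(1_{A_j}-b)\,d\vol\to0
\]
in the rescaled metrics whenever the $\phi_j$ are uniformly bounded, uniformly Lipschitz, and supported in $B_j(R)$ for a fixed $R$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take a limit of the sequence from Lemma~\ref{lem:exist}. By Lemma~\ref{lem:limit}, $F$ preserves distances near some $y\in\scrY$, and $c_0t^m\le\mu(B(y,t))\le\theta\omega_mt^m$ for all $t$. Also, $\vol|_{A_j}$ converges to $b\mu$.

For each integer $l$, rescale the $j_l$th term by $1/l$ at a point approximating $y$. If $j_l$ grows fast enough, the resulting sequence is Euclidean, the sets $A_{j_l}$ meet its unit balls in volume bounded below, and $l\rho_{j_l}/s_{j_l}\to0$. Now apply part 1 of Lemma~\ref{lem:euclid} with the scales $l\rho_{j_l}/s_{j_l}$.
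\end{proof}

\subsection{Proofs of key lemmas}
We first record two consequences of straightness, omitting the index $j$ on components. A linear map that preserves the length of almost every unit vector is an isometry. Since $dF_j$ is bounded, its distance to the linear isometries therefore tends to zero in $L_2(B_j(R))$.

Next, let $W_a(x)$ be $m$ times the average of $D_{r_j}F_a(v)\,v$ over unit vectors $v$ at $x$. For Lipschitz $h$, invariance of $\Pi$ gives
\[
 \int\ip{\nabla h,W_a}=m\int Dh\;D_{r_j}F_a\,d\Pi=-m\int h\,\frac{DF_a(\gamma_v'(r_j))-DF_a(v)}{r_j}\,d\Pi .
\]
So the fields $W_a$ are uniformly bounded, and
\begin{equation}\label{eq:W}
 \norm{\dv W_a}_\infty\to0,\qquad W_a-\nabla F_a\to0\quad\text{and}\quad\ip{W_a,\nabla F_b}-\delta_{ab}\to0\quad\text{in }L_2(B_j(R)).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Splitting $\phi_j$ into positive and negative parts, we may assume $\phi_j\ge0$. Let $\nu_j$, $g_a$ and $E_{ab}$ be the images under $F_j$ of the measures with densities
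\[
 \phi_j,\qquad\dv(\phi_jW_a),\qquad\phi_j(\delta_{ab}-\ip{W_a,\nabla F_b}).
\]
They are supported in a fixed ball and bounded in total variation, and $E_{ab}\to0$ in total variation. Integration by parts gives $\partial_a\nu_j=g_a+\sum_b\partial_bE_{ab}$. Hence $\nu_j=h_j+v_j$, where
\[
 h_j=(1+\Delta)^{-1}\Big(\nu_j-\sum_a\partial_ag_a\Big),\qquad v_j=-\sum_{a,b}\partial_a\partial_b(1+\Delta)^{-1}E_{ab}.
\]
The kernel of $(1+\Delta)^{-1}$ on $\R^m$ and its gradient are integrable. So the functions $h_j$, together with all their mollifications at scales at most $1$, form a precompact subset of $L_1$. Moreover, $v_j$ has total mass zero.

Let $\tilde h_j,\tilde v_j$ be mollifications at any such scales. The weak type $(1,1)$ bound for the multiplier $\partial_a\partial_b(1+\Delta)^{-1}$ shows that $\tilde v_j\to0$ in measure. Since $\nu_j\ge0$, the negative part of $\tilde v_j$ is at most $\abs{\tilde h_j}$, so it tends to zero in $L_1$. As $\int\tilde v_j=0$, we get $\norm{\tilde v_j}_{L_1}\to0$. The mollification scales were arbitrary, so $v_j\to0$ in total variation.
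\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
The space $\scrY$ is proper and geodesic, and $\mu(B(y,t))\ge c_0t^m$ for all $y$ and $t$. Because $\inj(M_j)\to\infty$, for all $y\ne z$ and $t>0$ there is a point $y^*$ with
\begin{equation}\label{eq:extend}
 d(y^*,z)=t,\qquad d(y^*,y)=t+d(z,y).
\end{equation}

\emph{Step 1: translations lift to $\scrY$.} Call $y'$ a \emph{lift} of $y$ if $d(y,y')=\abs{F(y)-F(y')}$. This relation is symmetric. We claim that for each $u\in\R^m$ there is a measure on $\scrY\times\scrY$, with both marginals $\mu$, carried by the pairs in which $y'$ is a lift of $y$ and $F(y')=F(y)+u$. We call it the \emph{$u$-coupling}.

The function $D_{r_j}F_j$ changes by at most $2Ls/r_j$ under the flow for time $s$. Since $D_tF_j$ is a time average of $DF_j$, straightness and invariance of $\Pi$ give $D_tF_j-DF_j\to0$ in $L_1$ over $B_j(R)$, for each fixed $t$.

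Take a weak limit of the images of $\Pi$ under $v\mapsto(\gamma_v(0),\gamma_v(t))$, with $t=\abs u>0$. This limit is symmetric and carried by $\{d(y,y')=t\}$. Put $w=(F(y')-F(y))/t$. Since $dF_j$ approaches the isometries, $(y,w)$ is distributed as the product of $\mu$ and the uniform probability measure on the sphere. By symmetry, so is $(y',w)$. Conditioning on $w$ lying in a small cap about $u/t$ thus preserves both marginals. Shrinking the cap proves the claim.

As $\mu$ has full support and $\scrY$ is proper, every point has a lift in every fiber of $F$.

\emph{Step 2: fibers are finite.} For a Borel set $E$ and $\abs u<R$, the $u$-coupling gives
\[
 \mu(B(o,R)\cap F^{-1}E)\le\mu(B(o,2R)\cap F^{-1}(E+u)).
\]
Averaging over $u\in B_R$ and letting $R\to\infty$, we obtain $F_*\mu\le(2^mK/\omega_m)\Leb$. The couplings also show that $F_*\mu$ is translation invariant, so it equals $\theta\,\Leb$. Small disjoint balls of radius $t$ about points of one fiber all map into a ball of radius $Lt$. Hence fibers have at most $k=\lceil(2L)^mK/c_0\rceil$ points.

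Fix $z$. A lift of $y$ in the fiber of $z$ lies within $(1+L)d(y,z)$ of $z$, so it equals $z$ when $y$ is close to $z$. Thus $\abs{F(y)-F(z)}=d(y,z)$ for such $y$. Integrating along geodesics shows that $F$ is $1$-Lipschitz, which proves part 1.

Now take a fiber of maximal cardinality. Lifts of its points to a nearby fiber are distinct, so they exhaust that fiber. Therefore $F$ is injective near each of these points. There, any two sufficiently close points are lifts of each other. This proves part 2.

\emph{Step 3: nontrivial fibers grow.} Let $s(u)$ be the diameter of $F^{-1}(u)$. We claim that there is an $R=R(m,L,K)$ such that
\begin{equation}\label{eq:grow}
 s(u_0)>0\quad\Longrightarrow\quad s(u)>2s(u_0)\ \text{ for some $u$ with }\abs{u-u_0}\le Rs(u_0).
\end{equation}
Let $T$ be a large integer, and put $R=2T(T+2)+4$. Implied constants below depend only on $m,L,K$. Suppose \eqref{eq:grow} fails. Rescaling preserves $c_0$, $\theta$ and $k$, so we may assume that $s(u_0)=1$ and that $s\le2$ within distance $R$ of $u_0$.

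Choose $y,z\in F^{-1}(u_0)$ at distance $1$, and take $y^*$ from \eqref{eq:extend} with $t=R/2$. Move the origin of $\R^m$ to $F(y^*)$, and put
\[
 \phi(q)=d(y^*,q)-\abs{F(q)} .
\]
This function is nonnegative and $2$-Lipschitz, and $\phi(y)=\phi(z)+1\ge1$. Every fiber contains a lift of $y^*$, at which $\phi=0$. Hence $\phi(q)\le s(F(q))$, and in particular $T(T+2)\le\abs{u_0}\le R/2$. If $q'$ is a lift of $q$, then
\begin{equation}\label{eq:excess}
 \phi(q')-\phi(q)\le\abs{F(q)}+\abs{F(q')-F(q)}-\abs{F(q')}.
\end{equation}
Put $a_i=iTu_0/\abs{u_0}$ for $1\le i\le T+2$. The right side of \eqref{eq:excess} is $O(1/T)$ if $F(q)$ is within $3$ of $a_i$ and $F(q')$ is within $3$ of $a_{i+1}$.

Let $\tau=1/(20k)$ and $H(u)=\int_{F^{-1}(u+B_\tau)}\phi\,d\mu$. If $u$ is within $2$ of $a_i$ and $u'$ is within $2$ of $a_{i+1}$, integrate against the $(u'-u)$-coupling restricted to $F(q)\in u+B_\tau$. Since $\phi(q')-\phi(q)\le O(1/T)$, this gives
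\begin{equation}\label{eq:drop}
 0\le\int\abs{\phi(q')-\phi(q)}\le H(u)-H(u')+O(1/T).
\end{equation}
We have $0\le H(a_i)\le O(1)$. By telescoping, some $i\in\{2,\dots,T+1\}$ satisfies $H(a_{i-1})-H(a_{i+1})\le O(1/T)$. For $u$ within $2$ of this $a_i$, \eqref{eq:drop} gives $H(u)\le H(a_{i-1})+O(1/T)$. So the integral in \eqref{eq:drop} is $O(1/T)$ for such $u$ and $u'=a_{i+1}$.

The fiber over $a_i$ contains a zero of $\phi$. It also contains a lift $q$ of $y$, and \eqref{eq:excess} with $q'=y$ gives $\phi(q)\ge1$. A geodesic of length at most $2$ joins these two points. On it, choose $z_0,\dots,z_k$ with $\phi(z_l)=l/k$.

Apply the preceding bound with $u=F(z_l)$. Since $\mu(B(z_l,\tau))\ge c_0\tau^m$, for large $T$ some $q\in B(z_l,\tau)$ has a lift $q'$ with
\[
 \abs{F(q')-a_{i+1}}\le\tau,\qquad\abs{\phi(q')-\phi(q)}\le\tau .
\]
Lifting once more gives a point over $a_{i+1}$ at which $\abs{\phi-l/k}\le5\tau=1/(4k)$. We have found $k+1$ distinct points in one fiber. This contradiction proves \eqref{eq:grow}.

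\emph{Step 4: conclusion.} Return to the coordinates with $F(o)=0$. If some $s(u_0)>0$, iterating \eqref{eq:grow} gives points $u_l$ with $s(u_l)\to\infty$ and $\abs{u_l-u_0}\le Rs(u_l)$. The fiber over $u_l$ contains a lift of $o$, so for large $l$ it lies in $B(o,(R+2)s(u_l))$. The distortion on that ball is at least $s(u_l)$. This contradicts the hypothesis of part 3 if $\delta_0<1/(R+2)$. Hence all fibers are single points. Any two points are then lifts of each other, so $F$ is an isometry.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:euclid}]
Let $\phi_j$ be a $1$-Lipschitz cutoff that equals $1$ on $B_j(R+1)$ and vanishes off $B_j(R+2)$. Put $\nu_j=(F_j)_*(\phi_j\vol)$, and fix $\epsilon>0$.

Suppose that $y\in B_j(R)$ has $\vol B(y,\rho)>K'\rho^m$ for some $\rho\le1$. Then the maximal function of $\nu_j$ exceeds $K'/(\omega_mL^m)$ at $F_j(y)$. This confines $F_j(y)$ to a set of Lebesgue measure $O(1/K')$. The proof of Lemma~\ref{lem:compact} shows that $\nu_j$ is within $o(1)$ of a precompact subset of $L_1$. So we can fix $K'$ such that these points $y$ have volume at most $\epsilon$ for large $j$. Remove them.

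Let $\eta_j=j^{-1}+(\int_{B_j(R+1)}e_j)^{1/2}$. Among the remaining points, remove those for which $\int_{B(y,\rho)}e_j>\eta_j\rho^m$ for some $\rho\le1/5$. By the $5r$-covering lemma, they have volume at most $5^mK'\eta_j\to0$. Call what is left $G_j^\epsilon$. Rescaling at points of $G_j^\epsilon$ by any scales tending to zero gives a straight sequence with constants $L$ and $K'$.

We claim that
\begin{equation}\label{eq:allscales}
 \sup\{\rho^{-1}\dis(F_j;B(y,\rho)):y\in G_j^\epsilon,\ \rho\le1\}\to0 .
\end{equation}
Otherwise, along a subsequence, the ratio exceeds a fixed positive $\delta\le\delta_0(m,L,K')$ at some $y_j\in G^\epsilon_j$ and some radius. Choose such a radius $t_j$ larger than half the supremum of all such radii at $y_j$. Since the sequence is Euclidean, $t_j\to0$. Rescale by $t_j$ at $y_j$ and take a limit. It satisfies $\dis(F;B(o,\rho))\le\delta\rho$ for $\rho>2$, so $F$ is an isometry by Lemma~\ref{lem:limit}. This contradicts the choice of $t_j$.

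Part 1 follows from \eqref{eq:allscales}, since $A_j$ meets $G_j^\epsilon$ for small $\epsilon$ and large $j$. Also, $F_j$ is injective on $G_j^\epsilon$ for large $j$. For pairs at distance $d\le1/2$, use \eqref{eq:allscales} with $\rho=2d$. For other pairs, use $\dis(F_j;B_j(R))\to0$. Letting $\epsilon\to0$ slowly gives part 2.

By Lemmas~\ref{lem:compact} and~\ref{lem:limit}, every subsequence has a further subsequence along which $(F_j)_*(\vol|_{B_j(R)})\to\theta\,\Leb|_{B_R}$ in total variation, for some $\theta>0$. The same holds with $G_j$ in place of $B_j(R)$. Since $F_j(G_j)\subset B_{R+o(1)}$, this forces $\Leb(F_j(G_j))\to\omega_mR^m$. On the other hand, the area formula gives
\[
 \Leb(F_j(G_j))=\int_{G_j}\abs{\det dF_j}\to\theta\,\omega_mR^m .
\]
Hence $\theta=1$, which proves part 3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
By \eqref{eq:croke}, each $M_i$ is covered by $CVt^{-m}$ balls of radius $t\le1$. Passing to a subsequence, we embed all $M_i$ isometrically in a compact space $\scrZ$ so that they converge to a subset $M_\infty$. We may assume that $\vol\to\mu$ and $\vol|_{A_i}\to b(\cdot)\mu$ weakly, where $b(\cdot)$ is not zero almost everywhere.

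Regard the Liouville measures $\Pi_i$ as measures on the compact space $\Gamma$ of $1$-Lipschitz curves $\R\to\scrZ$. We may assume $\Pi_i\to\Pi$. The limit is invariant under time shifts and carried by unit-speed curves in $M_\infty$. Let $\E_x$ denote expectation under $\Pi$ given $\gamma(0)=x$. Statements about $x$ below hold $\mu$-almost everywhere.

Let $f_1,f_2,\dots$ be the distance functions to a dense sequence in $M_\infty$, and put $w_k=Df_k=(f_k\circ\gamma)'(0)$. The formula for metric speed in the proof of \cite[Theorem 1.1.2]{AGS}, together with shift invariance, gives
\begin{equation}\label{eq:speed}
 \sup_k\abs{w_k}=1\qquad\Pi\text{-almost everywhere}.
\end{equation}
For a bounded Borel function $\Psi$ on $\Gamma$, project $\Psi\,\Pi_i$ to $\scrZ$ by $\gamma\mapsto\gamma(0)$, and let $[\Psi]$ be the $\mu$-density of the weak limit. We need only countably many $\Psi$, so these limits exist along a subsequence. For continuous $\Psi$, we have $[\Psi](x)=\E_x\Psi$. The parameter $r$ below is rational.

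\emph{Step 1: an energy inequality.} For continuous $\Psi$, we have $\int\Psi\,D_sf_k\,d\Pi_i=\int\Psi_s\,Df_k\,d\Pi_i$, where $\Psi_s$ is the average of the shifts of $\Psi$ over $[-s,0]$. Since $\Psi_s\to\Psi$ uniformly as $s\to0$, it follows that $\int\Psi\,Df_k\,d\Pi_i\to\int\Psi w_k\,d\Pi$. On $M_i$, the average of $(Df_k)^2$ over directions is $\abs{\nabla f_k}^2/m\le1/m$. Therefore
\begin{equation}\label{eq:energy}
 0\le\big[(Df_k-D_rf_k)^2\big](x)\le\frac1m-2\E_x(w_kD_rf_k)+\E_x(D_rf_k)^2\ \xrightarrow[r\to0]{}\ \frac1m-\E_xw_k^2 .
\end{equation}

\emph{Step 2: at most $m$ independent velocities.} We use \cite[Corollary 1.13]{DPR}: if a $d\times d$ matrix-valued measure on $\R^d$ has a measure as its divergence, then its polar is a singular matrix almost everywhere on its singular part.

Let $f=(f_{k_1},\dots,f_{k_d})$, and let $S_f$ be the set of $x$ at which $\E_x(Df\otimes Df)$ is invertible. Push $(D_rf\otimes Df)\,\Pi$ forward by $\gamma\mapsto f(\gamma(0))$. The result has a measure as its divergence, because shift invariance gives
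\[
 \abs[\Big]{\int D_rf\;D(\psi\circ f)\,d\Pi}\le\frac{C}{r}\sup\abs\psi
\]
for test functions $\psi$. So its density with respect to $f_*\mu$ has determinant zero almost everywhere on the singular part of $f_*\mu$. As $r\to0$, these densities converge in $L_1$ to the conditional mean of $\E_x(Df\otimes Df)$ given $f(x)$. That mean is positive definite wherever $S_f$ has positive conditional probability. Hence
\begin{equation}\label{eq:ac}
 f_*(\mu|_{S_f})\ll\Leb .
\end{equation}
For $d=m+1$, the covering bound shows that $f(M_\infty)$ is a null set, so $\mu(S_f)=0$. Thus, under $\E_x$, the random variables $w_k$ span a space of some dimension $d\le m$.

\emph{Step 3: equality.} Choose a basis $\zeta=(\zeta_1,\dots,\zeta_d)$ of that space with $\E_x\zeta_a\zeta_b=\delta_{ab}/m$, and write $w_k=\alpha_k\cdot\zeta$. By \eqref{eq:energy}, $\abs{\alpha_k}^2=m\E_xw_k^2\le1$. Then \eqref{eq:speed} gives $\abs\zeta\ge1$, while $\E_x\abs\zeta^2=d/m\le1$.

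It follows that $d=m$ and $\abs\zeta=1$ almost surely. By \eqref{eq:speed} again, $\zeta$ or $-\zeta$ lies almost surely in the closure of $\{\alpha_k\}$. This closure therefore contains $m$ linearly independent unit vectors.

Choose $\alpha_{k_1},\dots,\alpha_{k_m}$ close to these vectors. Let $Q$ be a rational matrix close to the inverse of the matrix with these rows, and put $F=Q(f_{k_1},\dots,f_{k_m})$. However close the approximations are, $\norm Q$ and the Lipschitz constant of $F$ are bounded by some $L(x)$. Now
\[
 \abs{DF-D_rF}+\abs[\big]{\abs{DF}-1}\le2\abs{DF-D_rF}+\abs[\big]{\abs{D_rF}-1}.
\]
Apply $[\,\cdot\,](x)$ and let $r\to0$. The first term on the right is small by \eqref{eq:energy}, since each $\abs{\alpha_{k_a}}$ is close to $1$. The second term is continuous on $\Gamma$, and it is small because $DF$ is close to $\zeta$ under $\E_x$.

Write $\bar e_{F,r}$ for the $\mu$-density of the limit of $e_{F,r}\vol$. We have shown that for every $j$ there is a pair $(F_j,r_j)$, from a fixed countable family, with $r_j\le1$, $F_j$ $L(x)$-Lipschitz and $\bar e_{F_j,r_j}(x)\le1/j$.

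\emph{Step 4: rescaling.} The sets $S_f$ with $d=m$ cover almost all of $M_\infty$. A finite measure on $\R^m$ has finite upper density Lebesgue-almost everywhere. So \eqref{eq:ac} and \eqref{eq:croke} give
\[
 c_0t^m\le\mu(B(x,t))\le K(x)t^m\qquad\text{for small }t .
\]
In particular, the Lebesgue differentiation theorem holds for $\mu$ \cite[Section 3.4]{HKST}.

Fix a point $x$ with all these properties and with $b\coloneqq b(x)>0$, which is a Lebesgue point of $b(\cdot)$ and of every $\bar e_{F,r}$. Choose $s_j\le r_j/j^2$ so small that the mean of $\bar e_{F_j,r_j}$ on $B(x,t)$ is at most $2/j$ for $t\le js_j$. Then choose an increasing sequence $i=i_j$ so large that:
\begin{itemize}
\item $\rho_i\le s_j/j$, and $M_i$ contains a point $x_j$ within $s_j$ of $x$;
\item the measures $\vol$, $\vol|_{A_i}$ and $e_{F_j,r_j}\vol$ are within $s_j^{m+2}$ of their limits in the bounded Lipschitz metric.
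\end{itemize}
Integrals of bounded $O(1/s_j)$-Lipschitz functions then differ from their limits by $O(s_j^{m+1})$. Rescaling by $s_j$ at $x_j$ gives the required sequence.
\end{proof}

\section{Proof of Weyl law estimates (Theorem~\ref{thm:weyl} and Proposition~\ref{prop:berger})}
\begin{lemma}\label{lem:localweyl}
In a Euclidean sequence, $\int_{B_j(1)}\abs{N_x(1)-c_m}\,dx\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:weyl}]
Take any $M_i$ satisfying Assumption~\ref{as:inj} and any $\rho_i\to0$. Put $g_i(x)=\abs{\rho_i^mN_x(\rho_i^{-2})-c_m}$. Since $\vol(M_i)$ is bounded below, it suffices to show that $\int g_i\to0$.

Fix $\epsilon>0$, and let $A_i$ be the set of $x$ with $\int_{B(x,\rho_i)}g_i>\epsilon\rho_i^m$. Lemmas~\ref{lem:key} and~\ref{lem:localweyl} show that $\vol(A_i)\to0$. The functions $g_i$ are bounded by \eqref{eq:crude}, so $\int_{A_i}g_i\to0$. By \eqref{eq:croke}, the complement of $A_i$ is covered by $CV\rho_i^{-m}$ balls of radius $\rho_i$ centered outside $A_i$. It therefore contributes at most $CV\epsilon$.
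\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:localweyl}]
Choose $R_j\to\infty$ so slowly that $\dis(F_j;B_j(R_j))\to0$. For $\psi\in C_c^\infty(\R^m)$, let $J_j\psi$ equal $\psi\circ F_j$ on $B_j(R_j)$ and zero elsewhere. For large $j$, this function is Lipschitz and supported in a ball of fixed radius. By Lemma~\ref{lem:euclid}, $\ip{J_j\psi,J_j\psi'}\to\ip{\psi,\psi'}$. Let $P_j$ and $P$ be the spectral projections onto $[0,1]$ for the Laplacians of $M_j$ and $\R^m$. Unmarked norms are $L_2$ norms.

\emph{Step 1: spectral measures converge.} By \eqref{eq:W}, uniformly over $\norm h_{H^1}\le1$,
\[
 \int\ip{\nabla J_j\psi,\nabla h}=\sum_a\int J_j(\partial_a\psi)\ip{W_a,\nabla h}+o(1)=\int h\,J_j(\Delta\psi)+o(1).
\]
Let $T_j$ and $T$ be the resolvents $(1+\Delta)^{-1}$. The last display gives
\begin{equation}\label{eq:intertwine}
 \norm{T_jJ_j(1+\Delta)\psi-J_j\psi}\to0 .
\end{equation}
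Write $h_j\rightsquigarrow h$ if $\norm{h_j-J_j\psi}\to\norm{h-\psi}$ for every $\psi\in C_c^\infty$. The resolvents are contractions, and $(1+\Delta)C_c^\infty$ is dense in $L_2(\R^m)$. So \eqref{eq:intertwine} shows that $h_j\rightsquigarrow h$ implies $T_jh_j\rightsquigarrow Th$.

Consequently $\ip{T_j^lJ_j\psi,J_j\psi}\to\ip{T^l\psi,\psi}$ for every $l\ge0$. These are the moments of spectral measures on $[0,1]$, and the limiting measure has no atoms. Hence
\begin{equation}\label{eq:proj}
 \norm{P_jJ_j\psi}\to\norm{P\psi}.
\end{equation}

\emph{Step 2: no energy is hidden at small scales.} Let $\psi_t$ be a standard mollifier supported in $B_t$, with $t<1/2$. For $x\in B_j(1)$, put $S_jh(x)=\ip{h,J_j\psi_t(F_j(x)-\cdot)}$. We claim that
\begin{equation}\label{eq:poinc}
 \limsup_j\ \sup\big\{\norm{h-S_jh}_{L_2(B_j(1))}:h\text{ smooth},\ \norm h_{H^1(B_j(3))}\le1\big\}\le Ct,
\end{equation}
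with $C$ independent of $t$.

Consider any sequence $h_j$ of such functions. Multiplying by a cutoff that equals $1$ on $B_j(2)$, we may assume that they are supported in $B_j(3)$ and bounded in $H^1$. By \eqref{eq:croke}, they are bounded in $L_{2m/(m-1)}$. Truncating at a large height thus changes $h_j$ and $S_jh_j$ by an arbitrarily small amount in $L_2$, uniformly in $j$, and it does not increase the gradient. So we may also assume that the $h_j$ are uniformly bounded.

By Lemma~\ref{lem:compact}, $(F_j)_*(h_j\vol)\to\bar h$ in total variation along a subsequence. Then $S_jh_j-(\psi_t*\bar h)\circ F_j\to0$ uniformly on $B_j(1)$. By \eqref{eq:W},
\[
 \abs[\Big]{\int\bar h\,\partial_a\psi}=\lim_j\abs[\Big]{\int J_j\psi\,\ip{\nabla h_j,W_a}}\le C\norm\psi ,
\]
so $\norm{\nabla\bar h}\le C$.

Take $G_j$ from Lemma~\ref{lem:euclid} with $R=3$. Let $\bar h_j=h_j\circ(F_j|_{G_j})^{-1}$, extended by zero. Parts 2 and 3 of that lemma show that $\bar h_j\to\bar h$ in $L_1$, and hence in $L_2$. They also give
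\[
 \norm{h_j-S_jh_j}_{L_2(B_j(1))}\to\norm{\bar h-\psi_t*\bar h}_{L_2(B_1)}\le t\norm{\nabla\bar h}.
\]
This proves \eqref{eq:poinc}.

\emph{Step 3: summing over eigenfunctions.} For $\lambda_\ell\le1$, Caccioppoli's inequality gives $\norm{u_\ell}_{H^1(B_j(3))}\le C\norm{u_\ell}_{L_2(B_j(4))}$. By \eqref{eq:crude}, the squares of these norms have a bounded sum. Also,
\[
 \sum_{\lambda_\ell\le1}(S_ju_\ell)^2(x)=\norm{P_jJ_j\psi_t(F_j(x)-\cdot)}^2 .
\]
The right side tends to $\norm{P\psi_t}^2$ uniformly on $B_j(1)$, by \eqref{eq:proj} and equicontinuity in the translation parameter. The triangle inequality in $\ell_2$ and \eqref{eq:poinc} now give
\[
 \limsup_j\int_{B_j(1)}\big(N_x(1)^{1/2}-\norm{P\psi_t}\big)^2\,dx\le Ct^2 .
\]
By Plancherel's theorem, $\norm{P\psi_t}^2\to c_m$ as $t\to0$. Since $N_x(1)$ is bounded, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:berger}]
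Scale so that $\inj(M)=1$. Up to constants depending on $m$, the injectivity radius is at most the filling radius, and the filling radius is at most the Urysohn $(m-1)$-width \cite{Gromov}. The width is in turn at most the $m$th root of the $m$-dimensional Hausdorff content \cite{LLNR}. So there is a $c_1=c_1(m)\in(0,1)$ such that the radii of any cover of $M$ by balls satisfy $\sum r_i^m\ge2c_1$.

Define $r$ by $(k+1)(4r)^m=c_1$, and put $K=4^m\vol(M)/c_1$. Call $x$ heavy if $\vol B(x,2r)>Kr^m$. A maximal $4r$-separated set of heavy points has at most $\vol(M)/(Kr^m)=k+1$ elements. By the covering bound, a maximal $4r$-separated set of the other points has at least $k+1$ elements.

About each of those points, take the cutoff that equals $1$ on $B(x,r)$ and decreases linearly to zero at distance $2r$. These functions have disjoint supports up to null sets. By \eqref{eq:croke}, their Rayleigh quotients are at most $K/(c_0r^2)$. The min-max principle finishes the proof.
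\end{proof}

\section{Proof of graph Laplacian convergence (Theorem~\ref{thm:graph})}
In this appendix, Assumptions~\ref{as:inj} and~\ref{as:ball} hold. Constants may depend on $m$ and $V$, and all limits are uniform in $M$. For $z\in T_xM$, let $\Theta(z)$ be the Jacobian of $\exp_x$ at $z$.

\begin{lemma}\label{lem:jac}
As $r\to0$, $r^{-m}\int_M\int_{\abs z<r}\abs{\Theta(z)-1}\,dz\,dx\to0$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:key} and~\ref{lem:euclid}, $\vol B(x,r)/(\omega_mr^m)\to1$ in measure. This ratio is bounded, so the mean of $\Theta$ over $\{(x,z):\abs z<r\}$ tends to $1$. We will show that the mean of $\log\Theta$ is at least $-o(1)$. Then the nonnegative function $\Theta-1-\log\Theta$ has mean tending to zero. So $\Theta\to1$ in measure, and hence in $L_1$.

Let $\mathsf A(s)$ be the matrix of normal Jacobi fields along $\gamma_v$ with $\mathsf A(0)=0$ and $\mathsf A'(0)=I$. Thus $\det\mathsf A(s)=s^{m-1}\Theta(sv)$. Let $\Phi(s)$ be the Liouville mean of $\log\det\mathsf A(s)$. By invariance, $\Phi'(s)$ is the mean of $\tr U_s(v)$, where $U_s(v)$ is the Hessian at $\gamma_v(0)$ of the distance from $\gamma_v(-s)$.

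The triangle inequality shows that $U_s(v)$ is nonincreasing in $s$, and that $U_s(v)+U_s(-v)\succeq0$ for $s<1/2$. So $\Phi$ is concave and nondecreasing on $(0,1/2)$. Jensen's inequality and the volume bound then give $\Phi(1/4)\le C$.

Put $a=1/4$ and let $t\le1/16$. The Jacobi matrix that vanishes at $a$ with derivative $I$ takes the value
\[
 \mathsf A(a+t)\Big(\int_a^{a+t}(\mathsf A^*\mathsf A)^{-1}\Big)\mathsf A(a)^*
\]
at $a+t$. Take $\log\det$, use its concavity, and average over $v$. The mean $h(t)=\Phi(t)-(m-1)\log t$ of $\log\Theta(tv)$ then satisfies
\[
 h(t)\ge\Phi(a)+\Phi(a+t)-\frac2t\int_a^{a+t}\Phi\ge\Phi(a)-\Phi(a+t)\ge-8t\big(\Phi(a)-\Phi(t)\big).
\]
Hence $(1-8t)h(t)\ge-8t(C+(m-1)\abs{\log t})$, as required.
\end{proof}

Semmes \cite[Theorem B.10]{Semmes} proved that a closed orientable $m$-manifold that is Ahlfors $m$-regular and linearly locally contractible supports a weak $(1,1)$-Poincar\'e inequality. Its constants depend only on those in the hypotheses. Our manifolds satisfy these hypotheses uniformly, after passing to the orientation cover if necessary: their diameters are bounded, and their balls of radius less than $1$ are contractible.

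By the pointwise form of the Poincar\'e inequality \cite[Section 8.1]{HKST} and the maximal theorem, every $u\in H^1(M)$ therefore has a function $g\ge0$ such that, off a null set,
\begin{equation}\label{eq:hajlasz}
 \abs{u(x)-u(y)}\le d(x,y)\big(g(x)+g(y)\big),\qquad\norm g\le C\norm{\nabla u}.
\end{equation}

\begin{lemma}\label{lem:trunc}
For each $\epsilon>0$ there is an $L$ with the following property. If $\norm u_{H^1}\le1$, there is an $L$-Lipschitz $\tilde u$ that equals $u$ off a set $E$ and satisfies $\norm{\tilde u-u}\le\epsilon$ and $\int_E\abs{\nabla\tilde u}^2\le\epsilon$.
\end{lemma}
\begin{proof}
Let $E_t=\{g+\abs u>t\}$. Off $E_t$, the function $u$ is $2t$-Lipschitz and bounded by $t$. Extend it with the same bounds. Since $\int_0^\infty t\vol(E_t)\,dt\le C$, some $t\in[t_0,t_0^2]$ has $t^2\vol(E_t)\le C/\log t_0$. For large $t_0$, this makes $\int_{E_t}(\tilde u^2+\abs{\nabla\tilde u}^2)$ small. The integral $\int_{E_t}u^2$ is also small, because \eqref{eq:croke} bounds $u$ in $L_{2m/(m-1)}$.
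\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
\emph{Step 1: cells.} Partition $M$ into pieces of diameter at most $r^2/3$ and volume at least $cr^{2m}$. If $n_u\ge n_0(m,V,r,\eta)$, then with probability at least $1-\eta$ the total error of the empirical frequencies is less than the probability of any one piece.

Consider a nonempty set $S$ of sample points. Its $r^2$-neighborhood contains the pieces that meet $S$. By connectedness, it contains one more piece unless these already cover $M$. So the neighborhood has probability at least $\abs S/n_u$. Hall's theorem now partitions $M$ into $n_u$ cells of equal volume, with the $a$th cell inside $B(Z_a,r^2)$.

Let $\tau(x)$ be the sample point of the cell containing $x$, and identify vectors with functions that are constant on cells. The rest of the proof is deterministic, with $r\to0$. Put
\[
 \mathcal D_v(x)=\frac{m+2}{\omega_mr^{m+2}}\int_{d(\tau(x),\tau(y))<r}\abs{v(x)-v(y)}^2\,dy .
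\]
Lemma~\ref{lem:jac} gives $\bar A\vol(M)/n_u=(1+o(1))\omega_mr^m$. Hence $\ip{\boldL v,v}_{L_2}=(1+o(1))\int\mathcal D_v$.

\emph{Step 2: from the manifold to the graph.} Suppose $u$ is bounded in $H^1$. We claim that there is a vector $v$ with
\begin{equation}\label{eq:up}
 \norm{v-u}\to0,\qquad\int\mathcal D_v\le\norm{\nabla u}^2+o(1).
\end{equation}
By Lemma~\ref{lem:trunc}, it suffices to treat uniformly Lipschitz $u$. Take $v=u\circ\tau$. Then $\abs{v-u}=O(r^2)$, and Lemma~\ref{lem:jac} gives
\[
 \int\mathcal D_v\le\frac{m+2}{\omega_mr^{m+2}}\int_M\int_{\abs z<r+2r^2}\abs{u(\exp_xz)-u(x)}^2\,dz\,dx+o(1).
\]
Invariance of $\Pi$ gives $\int\abs{D_tu}^2\,d\Pi\le\norm{\nabla u}^2/m$. Since $\int_{B_r}\abs z^2\,dz=m\omega_mr^{m+2}/(m+2)$, \eqref{eq:up} follows.

\emph{Step 3: from the graph to the manifold.} Suppose $\norm v^2+\int\mathcal D_v$ is bounded. We claim that there is a $u\in H^1$ with
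\begin{equation}\label{eq:down}
 \norm{u-v}\to0,\qquad\norm{\nabla u}^2\le\int\mathcal D_v+o(1).
\end{equation}
Put $r'=r-2r^2$. Let $\kappa(x,\cdot)$ be the probability density proportional to $(r'^2-d(x,\cdot)^2)_+$, and let $w(x)=\int\kappa(x,y)v(y)\,dy$. Then
\[
 \nabla w(x)=\int\nabla_x\kappa(x,y)\,(v(y)-v(x))\,dy .
\]
By Cauchy--Schwarz, $\abs{w-v}^2\le Cr^2\mathcal D_v$ and $\abs{\nabla w}^2\le\alpha\,\mathcal D_v$, where
\[
 \alpha(x)=\frac{\omega_mr^{m+2}}{m+2}\,\sup_{\abs e=1}\int\ip{\nabla_x\kappa(x,y),e}^2\,dy .
\]
The two-sided bounds on the volume of balls give $\alpha\le C$.

For $y=\exp_xz$, we have $\nabla_xd(x,y)^2=-2z$. So $\alpha(x)$ is a continuous function of the rescaled moments of $\Theta$ on $\{\abs z<r'\}$ of order at most two. When $\Theta\equiv1$, direct integration gives $\alpha=(r/r')^{m+2}$. Lemma~\ref{lem:jac} therefore shows that $\alpha\to1$ in measure.

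The function $w$ is bounded in $H^1$, so Lemma~\ref{lem:trunc} applies to a fixed multiple of it. Since $\abs{\nabla w}=\abs{\nabla\tilde w}\le L$ almost everywhere off $E$,
\[
 \norm{\nabla\tilde w}^2\le(1+\epsilon)\int\mathcal D_v+L^2\vol\{\alpha>1+\epsilon\}+\epsilon .
\]
Letting $\epsilon\to0$ slowly proves \eqref{eq:down}.

\emph{Step 4: resolvents.} Let $\norm f\le1$, and let $Q$ be the orthogonal projection onto functions that are constant on cells. The functions $u=(1+\Delta)^{-1}f$ and $v=(1+\boldL)^{-1}Qf$ minimize
\[
 \norm{\nabla u}^2+\norm{u-f}^2\qquad\text{and}\qquad\ip{\boldL v,v}+\norm{v-f}^2,
\]
respectively. By \eqref{eq:up} and \eqref{eq:down}, the two minima differ by $o(1)$. So the vector that \eqref{eq:up} assigns to $u$ nearly minimizes the second functional. By strong convexity, it is within $o(1)$ of $v$. Therefore
\[
 \norm{(1+\Delta)^{-1}-(1+\boldL)^{-1}Q}_{L_2\to L_2}\to0 .
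\]
Proposition~\ref{prop:berger} bounds $\lambda_k$ uniformly. The min-max principle now gives part 1. The Davis--Kahan theorem gives part 2 for the eigenvectors, viewed as functions constant on cells.

Finally, $\hat\varphi_\ell(x)$ is the average of such a function over $\{y:d(x,\tau(y))<r\}$. This averaging operator is uniformly bounded on $L_2$ by Schur's test. By \eqref{eq:hajlasz}, it changes any $u\in H^1$ by at most $Cr\norm{\nabla u}$. Part 2 follows.
\end{proof}

\section{Proof of regression results (Theorem~\ref{thm:reg})}
\begin{proof}[Proof of Theorem~\ref{thm:reg}]
We use the uniform probability measure, and we let $\epsilon'$ be a small constant multiple of $\epsilon$. By Theorem~\ref{thm:weyl}, for $\Omega\ge\Omega_0$,
\[
 (1-\epsilon')p\le N(\Omega^2)\le N(\Omega^2+3)\le(1+\epsilon')p .
\]
By \eqref{eq:crude}, the squares of the first $N(\Omega^2+3)$ normalized eigenfunctions sum to at most $Cp$ at every point. The matrix Chernoff bound \cite[Theorem 5.1.1]{Tropp} then shows that, with probability at least $1-\delta/3$, their empirical Gram matrix is within $\epsilon'$ of the identity in operator norm. On this event, the same holds for every orthonormal family in their span.

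Let $G$ be the empirical Gram matrix of an orthonormal basis of $\Hbl$. The oracle estimator is unbiased and has risk $\sigma^2\tr(G^{-1})/n$. Least squares is minimax in the Gaussian linear model. This proves part 1.

For part 2, apply Theorem~\ref{thm:graph} with $k=\lceil2c_mV\Omega^m\rceil$ and $\eta<\min\{\delta/3,1/(k+1)\}$. At most $k$ graph eigenvalues lie in $[0,\Omega^2+2]$, so the chosen gap has length at least $1/(k+1)$. The number $q$ of retained functions lies between $N(\Omega^2)$ and $N(\Omega^2+3)$. These functions are within $\eta$ of an orthonormal basis $\varphi_0,\dots,\varphi_{q-1}$ of $\operatorname{span}\{u_0,\dots,u_{q-1}\}\supset\Hbl$.

By Markov's inequality, with probability at least $1-\delta/3$ the squared empirical norms of the $\hat\varphi_\ell-\varphi_\ell$ sum to at most $3k\eta^2/\delta$. For small $\eta$, the empirical and population Gram matrices of the $\hat\varphi_\ell$ are then both within $2\epsilon'$ of the identity. So the variance term of the risk is at most $(1+C\epsilon')\sigma^2q/n$.

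For the bias, write $f^*=\sum a_\ell\varphi_\ell$ and put $\tilde f=\sum a_\ell\hat\varphi_\ell$. The function $\E_\xi\fhat-\tilde f$ is the empirical projection of $f^*-\tilde f$ onto the span of the $\hat\varphi_\ell$. Hence
\[
 \norm{\E_\xi\fhat-f^*}^2\le Ck\eta^2\delta^{-1}\norm{f^*}^2 .
\]
For small $\eta$, this is at most $\beta\norm{f^*}^2$.
\end{proof}

\end{document}
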